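# Identification of Independent Sources in Overcomplete Nonlinear Additive Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent sources cannot in general be identified from nonlinear mixtures without side information. The problem is especially hard when the sources outnumber the observed variables. We study mixtures in which each observed variable is a sum of unknown polynomial functions of independent sources with unknown distributions. We prove a nonlinear counterpart of the theorems of Darmois–Skitovich and Kagan–Linnik–Rao: every nonlinearly mixed source is identifiable unless its cumulant series solves one fixed differential equation. The result holds for every such mixing, for any number of sources and for as few as two observed variables. It determines the curve along which each source acts and all central moments of its contribution. For polynomial mechanisms, it proves the conjecture of Janzing, Peters, Mooij and Schölkopf that confounders with additive noise are generically identifiable, and extends it to several confounders. We also show that, generically, finitely many sample moments give an estimator with the parametric rate.

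## 1 Introduction

Many problems in machine learning ask for the independent factors behind observed data. Independent component analysis (ICA) formalizes this task, and its first question is whether the observed distribution determines the factors.

For linear mixtures, the answer rests on the theorem of Darmois (1953) and Skitovich (1953); see Comon (1994) and Forré (2026). Kagan, Linnik and Rao (1973) extended it to *overcomplete* mixtures, which have more sources than observed variables. They showed that the mixing direction of each non-Gaussian source is identifiable. The distributions of the sources need not be (Eriksson and Koivunen, 2004).

Unrestricted nonlinear mixtures are not identifiable (Hyvärinen and Pajunen, 1999). One remedy is to observe auxiliary variables (Khemakhem et al., 2020). Another is to restrict the model, for example to post-nonlinear mixtures (Taleb and Jutten, 1999), conformal maps (Buchholz et al., 2022), sparse Jacobians (Zheng et al., 2022), or analytic maps of Laplace-like sources (Manring and Huang, 2026). We know of no counterpart of the Kagan–Linnik–Rao theorem for overcomplete nonlinear mixtures. The usual proofs invert the mixing map, and here there is no inverse.

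A natural class in which to pose this problem is that of additive mixtures $x=\sum_{j=1}^m f_j(s_j)\in\mathbb R^p$. Their polynomial form goes back to nonlinear factor analysis (McDonald, 1967). The closest identifiability result is that of Lachapelle et al. (2023) for additive decoders. It allows general smooth functions and dependent sources, but its rank condition requires $p\ge 2m$.

The smallest overcomplete case arises in causal inference. Janzing et al. (2009) considered two variables that are functions of one hidden confounder plus independent noise, so that $p=2$ and $m=3$. They conjectured that this model is generically identifiable and proved a result for small noise. Schennach and Hu (2013) treated the case in which one of the two functions is the identity. Gassiat et al. (2022) separated a light-tailed multivariate signal from noise with independent components, which covers many models with one confounder. These results do not split the signal into several sources.

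We solve the overcomplete problem for additive polynomial mixtures. Our contributions are the following.

- We prove a nonlinear Kagan–Linnik–Rao theorem for all $p\ge2$ and all $m$. It puts no genericity condition on the mixing functions. Different sources may share a mixing function, and no source needs a density.
- We show that the exceptional source distributions are nongeneric, and that non-Gaussianity alone does not exclude them.
- We derive a nonlinear Darmois–Skitovich theorem and the polynomial case of the conjecture of Janzing et al.
- We show that generic models can be estimated at the parametric rate from moments of bounded order.

The proofs are collected in the Supplementary material.

## 2 Model definition

Let $x\in\mathbb R^p$ be observed, with $p\ge2$. We assume that

$$x=\sum_{j} y_j,\qquad y_j=f_j(s_j),\tag{1}$$

where the *sources* $s_j$ are independent real random variables and each $f_j:\mathbb R\to\mathbb R^p$ is a polynomial map. We call $y_j$ a *component* and $f_j(\mathbb C)$ its *curve*. A component is *straight* if its curve lies in an affine line, and *curved* otherwise.

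Straight components include linearly mixed sources and independent noise on each observed variable. Gaussian noise with any covariance is a sum of straight components. We write $\mathcal M(m,D)$ for the class of models with at most $m$ components, each of degree at most $D$.

**Assumption 1.** All sources have finite moments of every order. In the true model, the source of each curved component has infinite support.

A *competitor* is a model of the form (1) that gives $x$ the same moments as the true model. Its sources may have any distributions with finite moments. All generating functions below are formal power series, so no exponential moments are required.

## 3 Identifiability

Components can be permuted, constants can be moved between them, and sources can be reparametrized. The most we can identify is therefore the list of the distributions of the $y_j$, up to translation. Definitions 1 and 2 give the conclusion and the hypothesis of our theorem.

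**Definition 1.** Two random vectors *match* if all their cumulants of order at least two agree. Equivalently, all their central moments agree.

**Definition 2.** Let $P(w_2,\dots,w_R)$ be a nonzero polynomial. A component $y$ is *$P$-exceptional* if, for every $\theta\in\mathbb R^p$, the cumulant series $k(z)=\log \mathbb E\,e^{z\,\theta\cdot y}$ satisfies

$$P\big(k''(z),k'''(z),\dots,k^{(R)}(z)\big)=0.\tag{2}$$

Otherwise it is *$P$-regular*.

In the linear case, the classical proof shows that an unidentified source satisfies $k^{(R)}=0$ for some $R$, and then deduces that it is Gaussian. Equation 2 plays the same role in the nonlinear case. It also resembles the differential equation that describes reversible additive noise models (Hoyer et al., 2009).

Theorem 1 is the main result. Lemma 1 explains what its conclusion identifies, and Lemma 2 shows that its hypothesis is generic.

**Theorem 1.** For all $m$ and $D$ there is a nonzero polynomial $P_{m,D}$ with rational coefficients, not depending on $p$, with the following property. If a model and a competitor both belong to $\mathcal M(m,D)$, then the curved $P_{m,D}$-regular components of the model match distinct components of the competitor.

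The condition concerns each component separately. A regular curved component is identified whatever the other components are. From now on, *regular* means $P_{m,D}$-regular.

**Lemma 1.** If a curved component $y=f(s)$ of the true model matches a component $\tilde y$, then their curves are translates of each other. Their distributions are also translates of each other in either of the following cases:

1. $s$ is bounded.
2. $\mathbb E e^{\varepsilon|s|}<\infty$ for some $\varepsilon>0$, and $s$ is a rational function of the coordinates of $f(s)$.

**Lemma 2.** Fix a curved $f$ of degree at most $D$ and a nonzero polynomial $P(w_2,\dots,w_R)$.

1. There is a nonzero polynomial in the first $DR$ moments of $s$ such that $f(s)$ is $P$-regular whenever this polynomial does not vanish.
2. If $s$ is log-normal, then $f(s)$ is $P$-regular.

For instance, draw the distribution of $s$ from any prior under which each finite list of its moments has a joint density. Then $f(s)$ is almost surely regular for all $m$ and $D$ simultaneously.

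**Example 1.** Let $x=(\sum_j s_j,\ \sum_j s_j^2)$ with bounded sources and regular components. The joint distribution of the sum and the sum of squares then determines the distribution of every source, up to order, however many sources there are. Linear sources that share a mixing direction cannot in general be separated.

**Example 2.** Some exceptions are necessary. For independent standard Gaussian $s_1,s_2$, rotation invariance gives

$$(s_1,s_1^2)+(s_2,s_2^2)\ \overset{d}{=}\ (\sqrt2\,s_1,s_1^2)+(0,s_2^2).$$

Neither component on the left matches one on the right.

**Example 3.** Non-Gaussian exceptions also exist. Let $s_1\in\mathbb Z$ and $s_2\in\mathbb Z+\frac12$ be independent, with probabilities proportional to $e^{-s^2}$. Put $r_1=s_1+s_2$ and $r_2=|s_1-s_2|$. This is a bijection onto $(\mathbb Z+\frac12)\times\{\frac12,\frac32,\dots\}$, and $s_1^2+s_2^2=(r_1^2+r_2^2)/2$. Hence $r_1$ and $r_2$ are independent, and

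$$(s_1,s_1^2)+(s_2,s_2^2)=(r_1,r_1^2/2)+(0,r_2^2/2).$$

Next, we state the consequences for the whole model.

**Theorem 2.** Let the true model and a competitor belong to $\mathcal M(m,D)$. Suppose that the true model has $k$ curved components, all regular.

1. The competitor has at least $k$ curved components. If it has exactly $k$, the curved components of the two models match bijectively, and the sums of their straight components match.
2. If the true model has no straight component, then $k$ components of the competitor match the true ones bijectively, and all its other components are almost surely constant.

If the true components are regular for all $m$ and $D$, no bound on the size or degree of the competitor is needed.

**Corollary 1 (nonlinear Darmois–Skitovich theorem).** Let $m\ge2$ and let $a_j,b_j$ be polynomials of degree at most $D$. If $\sum_{j\le m}a_j(s_j)$ and $\sum_{j\le m}b_j(s_j)$ are independent, then every curved component $(a_j(s_j),b_j(s_j))$ is $P_{m,D}$-exceptional.

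**Corollary 2 (confounders with additive noise).** Let

$$x_1=\sum_{j=1}^k a_j(s_j)+n_1,\qquad x_2=\sum_{j=1}^k b_j(s_j)+n_2,\tag{3}$$

where all $s_j,n_i$ are independent and the polynomials have degree at most $D$. Suppose that each $(a_j(s_j),b_j(s_j))$ is curved and $P_{k+2,D}$-regular. Then the confounder components of every competitor of the same form match the true ones bijectively, and its noise vector matches $(n_1,n_2)$.

For $k=1$, this is the conjecture of Janzing et al. (2009) within the class of polynomial mechanisms. In particular, if both noises are nondegenerate, no polynomial additive noise model $x_1\to x_2$ or $x_2\to x_1$ generates the data. Such a model would be a competitor with one noise equal to zero.

## 4 Model estimation

We now consider $x=\sum_{j=1}^m f_j(s_j)+n$, where the $f_j$ have degree at most $D$, with $D\ge2$. The coordinates of $n$ are independent of each other and of the sources. Let $\vartheta$ list the coefficients of the $f_j$ and the moments of all $s_j$ and $n_i$.

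Fix $r\ge2$. Let $\kappa_j$ be the vector of cumulants of $y_j$ of orders $2,\dots,r$, whose first entry $\kappa_{j1}$ is the variance of the first coordinate of $y_j$. Define

$$H(\tau,v)=\prod_{j=1}^m(\tau-v\cdot\kappa_j).\tag{4}$$

**Theorem 3.** The coefficients of $H$ are rational functions of finitely many moments of $x$. These functions depend only on $p,m,D,r$. Outside the zero set of a nonzero polynomial in $\vartheta$, the following estimator from $N$ independent observations has the property that $\sqrt N(\hat\kappa-\kappa)$ converges to a centered normal distribution. Here the components are ordered by $\kappa_{j1}$.

1. Substitute the sample moments into the rational functions to obtain $\hat H$.
2. Let $\hat\kappa_{11}<\dots<\hat\kappa_{m1}$ be the roots of $\hat H(\cdot,e_1)$, where $e_1$ is the first unit vector.
3. Set $\hat\kappa_j=-\nabla_v\hat H/\partial_\tau\hat H$, evaluated at $(\hat\kappa_{j1},e_1)$.

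If a step is undefined, the estimator returns zero. Theorem 3 is a statistical result. We do not bound the order of the moments or the cost of finding the rational functions.

## 5 Conclusions

We showed that two observed variables identify any number of curved polynomial components, unless a component satisfies a fixed differential equation. The result recovers all central moments of each component, which is more than overcomplete linear ICA provides in general.

Two limitations remain. Both the true and the competing mixing functions must be polynomial, so the conjecture of Janzing et al. for general smooth functions is not settled here. Also, $P_{m,D}$ comes from a finiteness theorem and is not explicit. Our results therefore do not decide whether, for example, an exactly uniform source is regular.

---

# Supplementary material

## A Proofs

We begin with Lemmas A–D, which lead to Theorem 1. If the moment series of a component satisfies no differential equation, we can add formal high-frequency waves to it while preserving the equality of the two models. On a curved component, several waves cannot merge into one. This yields a power-sum identity that forces a match.

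The use of derivations on multiplicative relations follows Ax (1971). Expansions in fractional powers for linear partial differential equations appear in Grigoriev (2009). Taking mixed derivatives along several waves is the higher-order linearization method of Kurylev et al. (2018).

**Formal components.** We prove Theorem 1 in greater generality. A *formal component* consists of $f\in\mathbb C[s]^p$ and a linear map $\ell:\mathbb C[s]\to\mathbb C$ with $\ell(1)\ne0$. Its moment series is $u(\xi)=\ell(e^{\xi\cdot f(s)})\in\mathbb C[[\xi]]$. Its cumulants are the derivatives of $\log(u/u(0))$ at zero. The moment series of a formal model is the product of those of its components. The words curved, match and regular keep their meaning. An ordinary component has $\ell=\mathbb E$.

**Puiseux series.** For an integral domain $A$, let $A\{\lambda\}$ be the ring of series $\sum_q h_q\lambda^q$ with $h_q\in A$, whose exponents are bounded above and are rational with a common denominator. The *order* of a nonzero series is its largest exponent, and its *leading coefficient* is the corresponding $h_q$. Put

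$$F=\mathbb C((z)),\qquad \Lambda=F\{\lambda\},\qquad S=F[[t]]\{\lambda\}\subset\Lambda[[t]].$$

The derivations $\partial_z,\partial_t$ act on coefficients and do not raise the order. For $\phi\in\mathbb C\{X\}$, let $\phi^+$ be the finite sum of its terms with positive exponent. For $c>0$, define

$$\phi(c\lambda+\partial_z)=\sum_{i\ge0}\frac{\phi^{(i)}(c\lambda)}{i!}\,\partial_z^i .\tag{5}$$

The orders of the terms tend to $-\infty$, so this operator is defined on $\Lambda$ and on $S$. By the Leibniz rule, it depends on $\phi$ as a ring homomorphism.

**Plane components.** A *plane component* is a formal component with $f=(a,b)$ and $\deg a\ge\max(1,\deg b)$. Write $\xi=(z,t)$. Let $Q(X,Y)$ be the irreducible polynomial with $Q(a,b)=0$. It can be taken monic in $Y$, because $\mathbb C[s]$ is integral over $\mathbb C[a]$. We have

$$Q(\partial_z,\partial_t)\,u=0.\tag{6}$$

Let $n=\deg a$. The $n$ solutions of $a(s)=X$ in $\mathbb C\{X\}$ have order $1/n$. They arise from each other by multiplying $X^{1/n}$ by $n$-th roots of unity. The roots $\phi$ of $Q(X,\cdot)$ are simple, and they are the values of $b$ at these solutions. Hence all roots have the same coefficient $\beta$ of $X$ and the same constant term $\gamma$.

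If the component is straight, its only root is $\beta X+\gamma$. If it is curved, then $0<\deg(b-\beta a)<n$, so

$$\phi-\beta X\ \text{ has order }\ \alpha=\deg(b-\beta a)/n\in(0,1)\quad\text{for every root }\phi.\tag{7}$$

We call the series $\phi^+$ the *phases* of the component. By (7), all phases of a curved component are nonlinear.

**Lemma A.**

1. Let $c>0$, and let $h\in\Lambda[[t]]$ satisfy $Q(c\lambda+\partial_z,\partial_t)h=0$. Then $h=\sum_\psi g_\psi e^{t\psi(c\lambda)}$, summed over the distinct phases, where $g_\psi\in S$ and $Q(c\lambda+\partial_z,\psi(c\lambda)+\partial_t)g_\psi=0$.
2. If $\psi_1,\dots,\psi_n\in\mathbb C\{\lambda\}$ are distinct and $\psi_i=\psi_i^+$, then the series $e^{t\psi_i}$ are linearly independent over $S$.

*Proof.* Equation 5 makes $\Lambda$ a vector space over the field $\mathbb C\{X\}$. The $t$-derivatives of $h$ at zero satisfy a linear recurrence over this field, with simple characteristic roots $\phi$. Thus $h=\sum_\phi e^{t\phi(c\lambda+\partial_z)}h_\phi$ with $h_\phi\in\Lambda$, and every summand solves the equation.

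Each $\phi$ has order at most one, so $T_\phi=\phi(c\lambda+\partial_z)-\phi^+(c\lambda)$ does not raise the order. Hence $e^{tT_\phi}h_\phi\in S$. Grouping the roots by their phases proves part 1.

For part 2, take a shortest relation $\sum_{i\le n}g_ie^{t\psi_i}=0$ with all $g_i\ne0$. Then $n\ge2$. Applying $g_n\partial_t-(\partial_tg_n+\psi_ng_n)$ removes the last term and replaces $g_i$ by

$$g_n\partial_tg_i-g_i\partial_tg_n+(\psi_i-\psi_n)g_ig_n .$$

For $i<n$ this is nonzero, since its last term has strictly the largest order. We have obtained a shorter relation, a contradiction. ∎

For $c\in(0,\infty)^N$, let $\Lambda_c=\Lambda[\eta_1,\dots,\eta_N]/(\eta_1^2,\dots,\eta_N^2)$, with $\partial_z\eta_i=c_i\lambda\eta_i$. Thus $\eta_i$ represents an infinitesimal multiple of $e^{c_i\lambda z}$. For nonempty $B\subset\{1,\dots,N\}$, write $\eta_B=\prod_{i\in B}\eta_i$ and $c_B=\sum_{i\in B}c_i$.

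An element $w\in F$ is *differentially transcendental* if $w,w',w'',\dots$ are algebraically independent over $\mathbb C$.

**Lemma B.** Let $w\in F$ be differentially transcendental. There is a map $\delta:F\to\Lambda$ with $\delta w=1$ and the following property. For every $N$ and $c$, there is a $\mathbb C$-algebra homomorphism

$$\sigma:F\to\Lambda_c,\qquad \sigma h=h+\sum_B(\sigma_Bh)\,\eta_B,\tag{8}$$

that commutes with $\partial_z$ and satisfies $(\sigma_{\{i\}}h)(\lambda)=(\delta h)(c_i\lambda)$.

*Proof.* Fix a differential transcendence basis of $F$ over $\mathbb C$ that contains $w$. Set $\sigma w=w+\sum_i\eta_i$, and let $\sigma$ fix the other basis elements. An element of $\Lambda_c$ that is nonzero modulo the $\eta_i$ is invertible. Hence this defines $\sigma$ on the differential field generated by the basis.

Suppose that $\sigma$ is defined on a differential subfield $F_0$ containing the basis, and let $h\in F$. Take the least $r$ for which $h,\dots,h^{(r)}$ are algebraically dependent over $F_0$. Their relations are generated by an irreducible polynomial $G(Y_0,\dots,Y_r)$. Let $l_i$ be the value of $\partial G/\partial Y_i$ at $(h,\dots,h^{(r)})$. Then $l_r\ne0$. Differentiating the relation shows that $F_0(h,\dots,h^{(r)})$ is a differential field.

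Let $G^\sigma$ be obtained by applying $\sigma$ to the coefficients of $G$. We seek $\hat h=h+\sum_Bh_B\eta_B$ with $G^\sigma(\hat h,\dots,\hat h^{(r)})=0$. The coefficient of $\eta_B$ in this equation reads

$$\sum_{i\le r}l_i(c_B\lambda+\partial_z)^i\,h_B=\text{an expression in the }h_{B'}\text{ with }B'\subsetneq B.$$

The operator on the left is $l_r(c_B\lambda)^r(1+T)$, where $T$ lowers the order by at least one. It is bijective on $\Lambda$ by the geometric series. Induction on $|B|$ therefore gives a unique $\hat h$.

The assignment $h^{(i)}\mapsto\hat h^{(i)}$, for $i\le r$, extends $\sigma$ to $F_0(h,\dots,h^{(r)})$. The extension commutes with $\partial_z$ on $h^{(i)}$ for $i<r$ by definition. It does so on $h^{(r)}$ as well, by differentiating the two relations and using $l_r\ne0$. Zorn's lemma extends $\sigma$ to $F$. The uniqueness of $\hat h$ shows that $\sigma$ is the only differential homomorphism of the form (8) with the prescribed values on the basis.

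Let $\delta$ be $\sigma_{\{1\}}$ for $N=1$ and $c_1=1$. Substituting $c_i\lambda$ for $\lambda$ in this homomorphism gives one for $N=1$ with parameter $c_i$. So does setting $\eta_k=0$ for all $k\ne i$ in the general $\sigma$. By uniqueness, the two coincide. ∎

**Lemma C.** Let $Q,\tilde Q$ belong to two curved plane components with a common phase $\psi$. Put $\mathsf X=\lambda+\partial_z$ and $\mathsf Y=\psi(\lambda)+\partial_t$. Suppose that nonzero $g\in S$ and $\Phi\in\mathbb C[[z,t]]$ satisfy

$$Q(\mathsf X,\mathsf Y)g=0,\qquad \tilde Q(\mathsf X,\mathsf Y)\tilde g=0,\qquad \tilde g=\Phi g.$$

Then $\Phi$ is a constant times the exponential of a linear form.

*Proof.* **Step 1: normalization.** The common phase gives the two components the same $\beta$ and $\alpha$ in (7). The substitution $z\mapsto z-\beta t$ is an automorphism of $F[[t]]$, defined by Taylor expansion in $t$, and it preserves $\mathbb C[[z,t]]$. Apply it to $g$, $\tilde g$ and $\Phi$. The hypotheses then hold with $Q(X,Y+\beta X)$, $\tilde Q(X,Y+\beta X)$ and $\psi-\beta X$. These polynomials belong to the curves obtained by replacing $(a,b)$ with $(a,b-\beta a)$. So we may assume that $\beta=0$, and that $\psi$ and all roots have order $\alpha\in(0,1)$.

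Now $Q(\mathsf X,\mathsf Y)$ is the product of the commuting operators

$$\mathsf Y-\phi(\mathsf X)=(\psi-\phi^+)(\lambda)+(\partial_t-\gamma)+(\text{terms that lower the order}).$$

The factors with $\phi^+\neq\psi$ are injective on $S$. The product of the other factors therefore annihilates $g$. Hence a power of $\partial_t-\gamma$ annihilates the leading coefficient of $g$, which must equal $e^{\gamma t}q$ with $0\ne q\in F[t]$. Likewise, the leading coefficient of $\tilde g$ is $e^{\tilde\gamma t}\tilde q$ with $0\ne\tilde q\in F[t]$.

Multiply $g$ by $e^{-\gamma t}$ and $\tilde g$ by $e^{-\tilde\gamma t}$, and translate the two curves accordingly. This changes $\Phi$ by an exponential. We may thus assume that $\tilde q=\Phi q$, and so

$$\tilde q\,g=q\,\tilde g,\qquad q,\tilde q\in F[t]\setminus\{0\}.\tag{9}$$

**Step 2: isolating one branch.** Fix a logarithm of the leading coefficient of $\psi$, which defines all rational powers of $\psi(\lambda)$. For $\chi\in F\{Y\}$, set

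$$\chi(\mathsf Y)=\sum_{i\ge0}\frac{\chi^{(i)}(\psi(\lambda))}{i!}\,\partial_t^i,$$

where $\chi^{(i)}=\partial_Y^i\chi$. As in (5), this makes $S$ a vector space over $F\{Y\}$. A nonzero $\chi$ changes orders by exactly $\alpha\operatorname{ord}\chi$. For $v\in S$ and $h\in F[[t]]$,

$$\mathsf X\,\chi(\mathsf Y)v=(\partial_z\chi)(\mathsf Y)v+\chi(\mathsf Y)\,\mathsf Xv,\qquad \chi(\mathsf Y)(hv)=\sum_{i\ge0}\frac{\partial_t^ih}{i!}\,\chi^{(i)}(\mathsf Y)v.\tag{10}$$

Let $\rho_k$ and $\tilde\rho_l$ be the roots of $Q(\cdot,Y)$ and $\tilde Q(\cdot,Y)$ in $\mathbb C\{Y\}$. They are simple and have order $1/\alpha$. Let $A$ be the finite extension of $\mathbb C(Y)$ that they generate. It is closed under $\partial_Y$. Let $L\subset F\{Y\}$ be the field generated by $F$ and $A$. Comparing coefficients shows that $F$ and $A$ are linearly disjoint over $\mathbb C$. Thus $L$ is the fraction field of $F\otimes_{\mathbb C}A$.

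The operator $\mathsf X$ is $A$-linear, so we can decompose

$$g=\sum_kv_k,\quad \mathsf Xv_k=\rho_k(\mathsf Y)v_k,\qquad \tilde g=\sum_l\tilde v_l,\quad \mathsf X\tilde v_l=\tilde\rho_l(\mathsf Y)\tilde v_l .$$

By (10), $S$ with the operator $\mathsf X$ is a differential module over $(L,\partial_z)$. For $\rho\in A$, let $L_\rho$ be the one-dimensional differential module with a basis vector $e$ satisfying $\mathsf Xe=\rho e$.

We claim that $L_\rho\cong L_{\tilde\rho}$ implies $\rho-\tilde\rho\in\mathbb C$. An isomorphism gives $\rho-\tilde\rho=\partial_z\chi/\chi$ for some nonzero $\chi\in L$. If $\rho-\tilde\rho$ were nonconstant, it would have a pole at some place of the function field $A$. Expansion in a local parameter $\varpi$ at that place embeds $L$ in $F((\varpi))$, with $\partial_z$ acting on coefficients. But $\partial_z\chi/\chi$ has no pole in that field. This proves the claim.

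Multiplication by $t$ commutes with $\mathsf X$, and $t\chi(\mathsf Y)=\chi(\mathsf Y)t-\chi^{(1)}(\mathsf Y)$. Hence

$$\mathsf X(t^nv_k)\in\rho_k(\mathsf Y)(t^nv_k)+\sum_{i<n}L\cdot(t^iv_k).$$

It follows that $\tilde qv_k$ lies in a finite-dim differential submodule whose composition factors are all isomorphic to $L_{\rho_k}$. The same holds for $q\tilde v_l$ and $L_{\tilde\rho_l}$. By the Jordan–Hölder theorem, a sum of submodules with pairwise disjoint sets of composition factors is direct. Therefore (9) splits into one equation for each class of roots modulo $\mathbb C$.

Two distinct roots of $Q(\cdot,Y)$ cannot differ by a constant. Otherwise the irreducible curve $Q=0$ would be invariant under a nonzero translation. It would then meet a line in infinitely many points, and so be a line. The same applies to $\tilde Q$.

Choose $k$ with $v=v_k\ne0$, and write $\rho=\rho_k$. Since $\tilde qv\ne0$, the class of $\rho$ contains a root $\tilde\rho_l=\rho+c_0$ with $c_0\in\mathbb C$. Its equation is $\tilde qv=q\tilde v_l$. Thus $\tilde v_l=\Phi v$.

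**Step 3: comparing orders.** We now have $\mathsf Xv=\rho(\mathsf Y)v$ and $\mathsf X(\Phi v)=(\rho(\mathsf Y)+c_0)(\Phi v)$. By (10),

$$(\partial_z\Phi-c_0\Phi)\,v=\sum_{i\ge1}\frac{\partial_t^i\Phi}{i!}\,\rho^{(i)}(\mathsf Y)v .$$

Suppose that $\partial_t\Phi\ne0$. Then the term $i=1$ has order $\operatorname{ord}v+1-\alpha$. Each later term has order at most $\operatorname{ord}v+1-i\alpha$, and the left side has order at most $\operatorname{ord}v$. This is impossible. Hence $\partial_t\Phi=0$, and then $\partial_z\Phi=c_0\Phi$. Undoing Step 1 proves the lemma. ∎

**Lemma D.** Let $u_1,\dots,u_M$ be moment series of plane components, and suppose that

$$\prod_j u_j^{\epsilon_j}=1,\qquad \epsilon_j\in\{1,-1\},\quad\epsilon_1=1.\tag{11}$$

If the first component is curved and $u_1(z,0)$ is differentially transcendental, then the first component matches some component $j$ with $\epsilon_j=-1$.

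*Proof.* Apply Lemma B with $w=u_1(z,0)$. Let $\delta$ and $\sigma$ act on $F[[t]]$ coefficientwise. Applying $\sigma$ to (6) gives $Q_j(c_B\lambda+\partial_z,\partial_t)\,\sigma_Bu_j=0$. By Lemma A,

$$\sigma_Bu_j=\sum_\psi g_{j,B,\psi}\,e^{t\psi(c_B\lambda)},\qquad \delta u_j=\sum_\psi g_{j,\psi}\,e^{t\psi(\lambda)},\tag{12}$$

where $\psi$ runs over the phases of component $j$ and the coefficients lie in $S$. By Lemma B, $g_{j,\{i\},\psi}(\lambda)=g_{j,\psi}(c_i\lambda)$.

Since $\delta u_1$ equals $1$ at $t=0$, some phase $\psi_*$ has $g_{1,\psi_*}\ne0$. This phase is nonlinear. Write $g_j=g_{j,\psi_*}$, with $g_j=0$ if $\psi_*$ is not a phase of component $j$.

Each $u_j$ is a unit of $F[[t]]$, and $\sigma u_j/u_j-1$ is nilpotent. Equation 11 therefore gives $\sum_j\epsilon_j\log(\sigma u_j/u_j)=0$. The coefficient of $\eta_1\cdots\eta_N$ is

$$\sum_j\epsilon_j\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{B\in\pi}\frac{\sigma_Bu_j}{u_j}=0,\tag{13}$$

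where $\pi$ runs over the partitions of $\{1,\dots,N\}$. After substitution of (12), every term is an element of $S$ times $\exp\big(t\sum_{B\in\pi}\psi_B(c_B\lambda)\big)$, for some phases $\psi_B$.

We next use the fact that a nonlinear function of a sum does not separate into functions of the summands. Maeda and Shimizu (2021) use this fact to show that additive regression cannot cancel a noise term. Suppose that

$$\sum_{B\in\pi}\psi_B(c_B)=\sum_{i=1}^N\psi_*(c_i)\quad\text{for all }c\in(0,\infty)^N.\tag{14}$$

If a block $B$ contained two indices $i\ne k$, differentiation would give $\psi_*'(c_i)=\psi_B'(c_B)=\psi_*'(c_k)$. This would make $\psi_*$ linear. So all blocks are singletons. Then every $\psi_B$ equals $\psi_*$, since phases have no constant term.

For each of the finitely many other choices of $\pi$ and $(\psi_B)$, the two sides of (14) are different real-analytic functions of $c$. They differ for almost every $c$. For such $c$, Lemma A(2) lets us extract from (13) the coefficient of $\exp\big(t\sum_i\psi_*(c_i\lambda)\big)$:

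$$\sum_j\epsilon_j\prod_{i=1}^N\frac{g_j(c_i\lambda)}{u_j}=0 .$$

The coefficient of each power of $\lambda$ here is a finite combination of monomials $\prod_ic_i^{q_i}$. The identity therefore holds for every $c$. Taking $c=(1,\dots,1)$ gives

$$\sum_j\epsilon_j\,(g_j/u_j)^N=0\qquad\text{for all }N\ge1 .$$

Apply the Vandermonde determinant in the fraction field of $S$. Since $g_1/u_1\ne0$, the signs $\epsilon_j$ with $g_j/u_j=g_1/u_1$ sum to zero. Some such $j$ has $\epsilon_j=-1$. This component has the nonlinear phase $\psi_*$, so it is curved. Moreover, $g_j=\Phi g_1$ with $\Phi=u_j/u_1$. By Lemma A(1), the hypotheses of Lemma C hold. Hence $u_j/u_1$ is a constant times the exponential of a linear form, and the two components match. ∎

### A.1 Proof of Theorem 1

We use the Ritt–Raudenbush theorem (Kaplansky, 1957, Chapter VII). It states that in a $\mathbb Q$-algebra with a derivation, finitely generated as a differential algebra, the radical of any differential ideal is a finite intersection of prime differential ideals.

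**Step 1: construction of $P_{m,D}$.** Fix $n_1,\dots,n_{2m}\in\{1,\dots,D\}$. For each $j$, let $a_j,b_j$ be polynomials of degree $n_j$ with indeterminate coefficients. Take further indeterminates $\mu_{j,i}$ for $i\ge0$. Let $\mathcal R$ be the $\mathbb Q$-algebra generated by all these indeterminates, with each $\mu_{j,0}$ and the leading coefficient of each $a_j$ inverted. Define $\mathcal R$-linear maps $\ell_j$ and series $U_j$ by

$$\ell_j(s^i)=\mu_{j,i},\qquad U_j=\ell_j(e^{za_j+tb_j})\in\mathcal R[[z,t]].$$

Let $\mathsf d$ be the derivation of $\mathcal R$ that annihilates the coefficients of all $a_j,b_j$ and satisfies $\mathsf d\mu_{j,i}=\ell_j(s^ia_j)$. This formula expresses $\mu_{j,i+n_j}$ through $\mathsf d\mu_{j,i}$ and lower moments. Thus $\mathcal R$ is finitely generated as a differential algebra.

Applying $\mathsf d$ to the coefficients of $U_j$ gives $\partial_zU_j$. It follows that the coefficients of

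$$\prod_{j\le m}U_j-\prod_{j>m}U_j$$

generate a differential ideal $I$. It also follows that the cumulants $k_i=\partial_z^i\log(U_1/\mu_{1,0})|_{z=t=0}$ satisfy $\mathsf dk_i=k_{i+1}$ for $i\ge1$.

Write $\sqrt I$ as a finite intersection of prime differential ideals $\mathfrak p$. If $k_2,k_3,\dots$ are algebraically dependent over $\mathbb Q$ modulo $\mathfrak p$, choose a nonzero rational polynomial $P_{\mathfrak p}$ with $P_{\mathfrak p}(k_2,k_3,\dots)\in\mathfrak p$. Otherwise put $P_{\mathfrak p}=1$. Define $P_{m,D}$ as $w_2$ times the product of all $P_{\mathfrak p}$, over all choices of $n_1,\dots,n_{2m}$.

**Step 2: plane models.** Take two models with $m$ plane components each and with equal moment series. Suppose that the first component is curved. We claim that either it matches a component of the second model, or its cumulant series in the direction $z$ satisfies (2) with $P=P_{m,D}$.

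The models define a homomorphism $\varphi:\mathcal R\to\mathbb C$ for suitable $n_j$. Its kernel is prime and contains $I$, so it contains one of the ideals $\mathfrak p$.

Suppose first that the $k_i$, $i\ge2$, are dependent modulo $\mathfrak p$. Then $\varphi$ annihilates $\mathsf d^nP_{\mathfrak p}(k_2,k_3,\dots)$ for every $n$. These values are the derivatives at zero of $P_{\mathfrak p}(k''(z),k'''(z),\dots)$. Hence (2) holds.

Suppose instead that they are independent. Embed the countable domain $\mathcal R/\mathfrak p$ in $\mathbb C$. This defines new plane components whose moment series $u_j^*$ satisfy (11), with $\epsilon_j=1$ exactly for $j\le m$. The first new component is curved. Indeed, some $2\times2$ minor of the nonconstant coefficients of $(a_1,b_1)$ lies outside $\ker\varphi$, and hence outside $\mathfrak p$.

The series $u_1^*(z,0)$ is differentially transcendental. Otherwise it would satisfy an algebraic differential equation over a finitely generated subfield of $\mathbb C$. Its derivatives would then generate a field of finite transcendence degree over $\mathbb Q$. The derivatives of its logarithm of order at least two would satisfy a nonzero rational polynomial relation. Evaluating at $z=0$ would contradict the independence of the $k_i$ modulo $\mathfrak p$.

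By Lemma D, the first new component matches a component $j>m$. The differences of their cumulants of order at least two, regarded as elements of $\mathcal R$, thus lie in $\mathfrak p\subset\ker\varphi$. So the original components $1$ and $j$ match. This proves the claim.

**Step 3: general $p$.** Add zero components so that both models have exactly $m$. Suppose that a curved regular component, say the first, matches no component of the competitor. Each of the following conditions holds for all $\theta$ outside the zero set of a nonzero polynomial:

- Equation 2 fails for the first component in direction $\theta$.
- For every component of the competitor, some cumulant of order at least two in direction $\theta$ differs from that of the first component.
- Every nonconstant mixing function $f$ in either model satisfies $\deg(\theta\cdot f)=\deg f$.

Choose such a $\theta$. Since $f_1$ is curved, there is $\theta'$ for which $(\theta\cdot f_1,\theta'\cdot f_1)$ is curved. Project both models by $(\theta,\theta')$. Nonconstant components become plane components. A constant component $(a_0,b_0)$ can be rewritten as the plane component $(a_0+s,b_0)$, with $\ell$ a multiple of evaluation at zero. The first two conditions now contradict Step 2.

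Thus the first component matches a component of the competitor. Divide both moment series by $u_1$. This replaces the two matched components by constant ones and leaves two formal models in $\mathcal M(m,D)$ with equal moment series. Repeat the argument with the next curved regular component. It cannot match a constant component, because $w_2$ divides $P_{m,D}$. The matched components are therefore distinct. ∎

### A.2 Proof of Lemma 1

Center both components, so that all their moments agree. Let $V$ and $\tilde V$ be their curves. If a real polynomial $h$ vanishes on $\tilde V$, then $\mathbb Eh(y)^2=\mathbb Eh(\tilde y)^2=0$. Since $s$ has infinite support, $h\circ f=0$. Hence $V\subset\tilde V$. Both are irreducible algebraic curves, so they are equal.

A compactly supported distribution is determined by its moments, which proves case 1.

In case 2, $\mathbb R[s]$ is a finite module over $\mathbb R[f]$ with the same fraction field. So there is a nonzero polynomial $q$ with $q\,\mathbb R[s]\subset\mathbb R[f]$. Write $q=h_0\circ f$ and $sq=h_1\circ f$. The set $Z=V\cap\{h_0=0\}$ is finite. On $V\setminus Z$, the real rational function $h_1/h_0$ inverts $f$.

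Let $\nu,\tilde\nu$ be the images under $h_1/h_0$ of the two distributions restricted to $V\setminus Z$. Each $q^2s^n$ equals $h\circ f$ for a polynomial $h$ that vanishes on $Z$. Thus $q^2\nu$ and $q^2\tilde\nu$ have the same moments. The first measure has an exponential moment, so they are equal. The two distributions therefore agree outside $Z$. Their difference is a finitely supported signed measure whose moments all vanish, and so it is zero. ∎

### A.3 Proof of Lemma 2

Choose $\theta$ so that $a=\theta\cdot f$ is nonconstant. The polynomials $1,a,\dots,a^R$ are linearly independent. Hence the affine map from the first $DR$ moments of $s$ to the first $R$ moments of $a(s)$ is surjective. The map from moments to cumulants is a polynomial bijection. It follows that $P(k''(0),\dots,k^{(R)}(0))$ is a nonzero polynomial in the moments of $s$. Wherever it is nonzero, (2) fails. This proves part 1.

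For part 2, we use the theorem of Maillet (1903). If a formal series $\sum_nh_nz^n$ satisfies a nontrivial algebraic differential equation, then $|h_n|\le C(n!)^{C}$ for some constant $C$. Equation 2 would give such an equation for the moment series of $a(s)$.

There are $c,s_0>0$ with $|a(s)|\ge cs$ for $s\ge s_0$. For positive $s$, this gives

$$\mathbb E\,a(s)^{2n}\ge c^{2n}\big(\mathbb E s^{2n}-s_0^{2n}\big).$$

If $s$ is log-normal, the logarithm of the right side grows quadratically in $n$. This contradicts Maillet's bound. ∎

### A.4 Proof of Theorem 2 and Corollaries 1 and 2

By Theorem 1, the $k$ true curved components match distinct components of the competitor. By Lemma 1, these are curved. Cumulants of independent vectors add, so the sums of the remaining components of the two models match. This proves part 1. In part 2, the remaining components of the competitor are independent and their sum has zero covariance. Each is therefore almost surely constant.

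For Corollary 1, let $x_1,x_2$ be the two independent sums. The decomposition $(x_1,0)+(0,x_2)$ is a competitor with only straight components. By Theorem 1 and Lemma 1, no true curved component can be regular.

For Corollary 2, apply part 1 with $m=k+2$. The competitor has at least $k$ curved components, and its two noise components are straight. Its $k$ confounder components therefore match the true ones, and its noise vector matches $(n_1,n_2)$. ∎

### A.5 Proof of Theorem 3

Treat the entries of $\vartheta$ as indeterminates, and let $K=\mathbb Q(\vartheta)$. Let $K_0\subset K$ be the subfield generated by all moments of $x$. We show that every coefficient $h$ of $H$ lies in $K_0$.

Suppose that $h\notin K_0$. In characteristic zero, some automorphism of the algebraic closure $\bar K$ fixes $K_0$ and moves $h$. The countable field $\bar K$ embeds in $\mathbb C$. We obtain two embeddings $K\to\mathbb C$ that agree on $K_0$ and differ on $h$. They define two formal models in $\mathcal M(m+p,D)$ with equal moment series.

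No nonzero rational polynomial in $\vartheta$ vanishes in the first model. By the proof of Lemma 2, its components $y_1,\dots,y_m$ are $P_{m+p,D}$-regular. The covariance determinant of the first two coordinates of $y_j$ is also a nonzero polynomial in $\vartheta$, as the example $(s,s^2)$ shows. This determinant vanishes for every straight component. Hence each $y_j$ is curved and cannot match a noise component.

By Theorem 1 for formal models, the two models have the same $\kappa_1,\dots,\kappa_m$ up to order. They therefore have the same $H$, a contradiction.

Thus the finitely many coefficients of $H$ are rational functions of finitely many moments of $x$. Their denominators are nonzero polynomials in $\vartheta$. Exclude the zero set of the product of these denominators and of $\prod_{i<j}(\kappa_{i1}-\kappa_{j1})$.

At any remaining parameter, $H(\cdot,e_1)$ has the simple real roots $\kappa_{j1}$. Differentiating (4) gives $\kappa_j=-\nabla_vH/\partial_\tau H$ at $(\kappa_{j1},e_1)$. By the implicit function theorem, the estimator is a smooth function of the sample moments near the true moments, and its value at the true moments is $\kappa$. All moments of $x$ are finite, so the central limit theorem and the delta method complete the proof. ∎
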